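# Towards Understanding Which Losses the Gaussian RKME Specification Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware user whose job has an unseen part can train a job selector from reduced kernel mean embeddings (RKMEs). Zhang et al. (2021) bound the excess surrogate risk caused by reduced sets of size $M$ by $O(M^{-1/2})$. We study how far this guarantee extends across losses, for the Gaussian kernel on $\mathbb R^d$, known mixture proportions, and scores in a fixed RKHS ball of radius at least 2. Let $J=2+\log M/\log(2+d/\log M)$. Suppose developers may upload any reduced set within a factor $1+M^{-A}$ of optimal, for an arbitrary fixed $A$. Then the minimax excess risk is $\Theta(J^{-1/2})$ for the hinge and ramp losses, and $\exp(-\Theta(\sqrt{J\log J}))$ for the exponential loss, uniformly in $M$ and $d$. For exactly optimal reduced sets, we prove a dichotomy among convex calibrated losses. If the odd part of the loss is linear on the range of the scores, the $O(M^{-1/2})$ bound holds in every dimension. Otherwise, every deploying rule has constant worst-case excess risk once $d$ exceeds a constant times $M^2$.

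## 1 Introduction

In a learnware market (Zhou 2016), developers share trained models with specifications and keep their raw data. The RKME specification (Wu et al. 2020) consists of $M$ weighted points whose kernel mean embedding approximates that of the developer's job.

Zhang et al. (2021) use RKMEs when part of the user's job is unseen by the market. They generate mimic data from each RKME and train a selector by minimizing a rewritten surrogate risk. Their Theorem 1 charges $O(M^{-1/2})$ for the compression. It is stated for bounded Lipschitz losses, with the logistic, exponential and square losses as examples. Their algorithm also imposes $\psi(z)-\psi(-z)=-z$ on the loss $\psi$, to make training convex. This raises a question: is that condition only a computational convenience, or does the specification lack the information that other losses need?

We show that the information is missing, and we determine how much. For the Gaussian kernel on $\mathbb R^d$ and $M\ge2$, the answer depends on

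$$J=2+\frac{\log M}{\log(2+d/\log M)}. \tag{1}$$

| Loss | All $M,d$ | Fixed $d$ | $d\ge M^{c}$, fixed $c>0$ |
|---|---|---|---|
| linear odd part (known) | $O(M^{-1/2})$ | $O(M^{-1/2})$ | $O(M^{-1/2})$ |
| exponential | $e^{-\Theta(\sqrt{J\log J})}$ | $e^{-\Theta(\sqrt{\log M\log\log M})}$ | $\Theta(1)$ |
| hinge, ramp | $\Theta(J^{-1/2})$ | $\Theta(1/\sqrt{\log M})$ | $\Theta(1)$ |

*Table 1: Minimax excess surrogate risk with known proportions, scores in an RKHS ball of fixed radius $B\ge2$, and worst-case reduced sets within a factor $1+M^{-A}$ of optimal.*

The upper bounds are attained by minimizing the mimic-data risk of Zhang et al. The lower bounds apply to every deploying rule, even one that knows the user's distribution exactly.

In this model, reaching a small excess hinge risk $\varepsilon$ takes

$$\log M=\Theta\big(\varepsilon^{-2}\log(2+d\varepsilon^2)\big).$$

By comparison, $O(\varepsilon^{-2})$ randomly sampled raw points suffice in every dimension.

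We also treat reduced sets that are exact global minimizers. Among convex calibrated losses, a vanishing dimension-free guarantee exists if and only if the odd part of the loss is linear on the range of the scores. Up to scaling, the condition introduced for convexity is therefore necessary for such a guarantee.

## 2 Preliminary

This section fixes notation for embeddings, reduced sets and mimic data.

**Kernel Mean Embedding.** We use $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Other bandwidths follow by rescaling. The RKHS is $\mathcal H$, with norm $\|\cdot\|$ and feature map $\phi(x)=k(x,\cdot)$. For a finite signed measure $\nu$, put $\mu_\nu=\int\phi\,d\nu$.

**Reduced Kernel Mean Embedding.** The best error achievable with $M$ points is

$$\operatorname{opt}_M(P)=\inf_{\beta_m\in\mathbb R,\ z_m\in\mathbb R^d}\Big\|\mu_P-\sum_{m=1}^M\beta_m\phi(z_m)\Big\|. \tag{2}$$

For a probability measure $P$, random sampling gives $\operatorname{opt}_M(P)\le M^{-1/2}$.

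Fix any $A\ge0$. A reduced set with embedding $\widetilde\mu$ is an *$A$-accurate RKME* of $P$ if

$$\|\mu_P-\widetilde\mu\|\le(1+M^{-A})\operatorname{opt}_M(P).$$

This models a global solver run to polynomial precision.

**Mimic Data.** A *mimic distribution* for such an RKME is a probability measure $\widetilde P$ with $\|\mu_{\widetilde P}-\widetilde\mu\|\le6M^{-1/2}$. It satisfies

$$\|\mu_{\widetilde P}-\mu_P\|\le8M^{-1/2}. \tag{3}$$

Kernel herding (Chen, Welling, and Smola 2010) gives one after $t\ge M$ steps. To see this, let $W_t=\sum_{i\le t}(\phi(x_i)-\widetilde\mu)$. The greedy step ensures $\langle W_t,\phi(x_{t+1})\rangle\le\langle W_t,\mu_P\rangle$. Hence $\|W_{t+1}\|^2\le(\|W_t\|+2M^{-1/2})^2+16$, and induction gives $\|W_t\|\le2tM^{-1/2}+4\sqrt t$.

## 3 Problem Setup

This section states the selection problem of Zhang et al. (2021) at the population level, which isolates the cost of the specification.

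**Uploading Stage.** Developer $i\in[C]$ has feature distribution $P_i$ and uploads an $A$-accurate RKME of size $M$.

**Deploying Stage.** The user's feature distribution is $Q=\sum_iw_iP_i+w_{\mathsf u}U$, where $U$ is the unseen job. A *deploying rule* receives $Q$, the true proportions and the reduced sets. It may be randomized and has unlimited computation. It outputs scores $\mathbf g=(g_1,\dots,g_C,g_{\mathsf u})$, each in $\mathcal G=\{g\in\mathcal H:\|g\|\le B\}$. Such scores take values in $[-B,B]$.

The one-versus-rest loss is $L_\Psi(\mathbf g,i)=\psi(g_i)+\sum_{j\ne i}\psi(-g_j)$. Write

$$\chi(z)=\psi(z)-\psi(-z)$$

for twice the odd part of $\psi$. The rewritten risk is

$$R(\mathbf g)=\mathbb E_QL_\Psi(\mathbf g,\mathsf u)+\sum_{i=1}^Cw_i\,\mathbb E_{P_i}[\chi(g_i)-\chi(g_{\mathsf u})]. \tag{4}$$

The *mimic selector* minimizes (4) over $\mathcal G^{C+1}$, with each $P_i$ replaced by a mimic distribution.

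The minimax excess risk is

$$\mathcal E_\psi(M,d)=\inf_{\text{rules}}\ \sup\Big(\mathbb E\,R(\widehat{\mathbf g})-\min_{\mathcal G^{C+1}}R\Big).$$

The supremum is over $C$, the jobs, the proportions and the $A$-accurate RKMEs.

We consider in particular the hinge loss $(1-z)_+$, the exponential loss $e^{-z}$, and the ramp loss $\frac12\min\{2,(1-z)_+\}$. The last was used for risk rewriting by du Plessis, Niu, and Sugiyama (2014).

## 4 Our Approach

This section presents one tool for the upper bounds and two for the lower bounds. Their proofs are in Appendix A.

### 4.1 Controlling Powers of a Score

By (4), the selector needs the means of $\chi(g)$, whereas the embedding provides the means of $g$. We approximate $\chi$ by polynomials and control each power of $g$.

**Proposition 1.** *Let $P,P'$ be probability measures on $\mathbb R^d$ with $\|\mu_P-\mu_{P'}\|\le e^{-\ell}$, where $\ell>0$. For every integer $p\ge1$ and every $\|g\|\le1$,*

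$$\Big|\int g^p\,d(P-P')\Big|\le2\exp\Big(-\frac{\ell}{3p\log(2+3d/\ell)}\Big).$$

### 4.2 Two Markets with One Specification

For the lower bounds, we move mass between one uploaded job and the unseen job while keeping $Q$ fixed.

Let $S,V$ be nonzero finite positive measures, and let $Z$ be the total mass of $S+V$. Let $\nu$ be a signed measure with $|\nu|\le S$ and $|\nu|\le V$. Define

$$F_0(g)=\int\psi(g)\,dS+\int\psi(-g)\,dV,\qquad F_\pm(g)=F_0(g)\pm\int\chi(g)\,d\nu.$$

Given two multiples $g_+,g_-\in\mathcal G$ of $\phi(0)$, define the *gap*

$$\Gamma=\inf_{g\in\mathcal G}F_0(g)-\tfrac12\big(F_+(g_+)+F_-(g_-)\big). \tag{5}$$

**Proposition 2.** *Suppose $\psi$ is continuous, $\psi(z)+\psi(-z)\ge2\psi(0)$ for all $z$, and $\Gamma>0$.*

*(a) If $\nu(\mathbb R^d)=0$, there are two instances with $C=1$, uploaded jobs proportional to $S\pm\nu$, and the same $Q$ and proportions. Given the same reduced set in both, every rule has expected excess risk at least $2\Gamma/Z$ on one of them.*

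*(b) Add a positive measure $D$ of bounded mass to both $S$ and $V$, and add to $\nu$ a signed measure $\nu'$ with $|\nu'|\le D$. The new gap is at least $\Gamma-o(1)$ as the support of $D$ moves to infinity.*

*(c) If $M\ge2$ and $\|\mu_\nu\|\le M^{-A-6}$, then $\mathcal E_\psi(M,d)\ge\Gamma/(2Z+2)$.*

*If the infimum in (5) is taken over all measurable $g$, the conclusions also cover rules with arbitrary measurable scores.*

### 4.3 Perturbations with Small Embeddings

We use rotation-invariant $\nu$. Let $\pi_j(s)=e^{-s}s^j/j!$ and $m_j(\nu)=\int\pi_j(|x|^2/2)\,d\nu(x)$.

**Proposition 3.** *For every $K$ there is $K_0=K_0(K,A)$ with the following property. Let $M\ge2$ and $n\ge K_0J$. Suppose $\nu$ is rotation-invariant, $m_j(\nu)=0$ for $j<n$, and $|m_j(\nu)|\le K3^{-j}$ for $j\ge n$. Then $\|\mu_\nu\|\le M^{-A-6}$.*

It therefore suffices to cancel about $J$ radial moments while keeping the gap large.

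## 5 Theoretical Analysis

This section gives the minimax rates, followed by the result for exact minimizers. The proofs are in Appendix B.

### 5.1 Minimax Excess Risk for the Job Selector

**Theorem 1.** *Let $M\ge2$, $d\ge1$, and let $\psi$ be $L$-Lipschitz on $[-B,B]$. With $A$-accurate RKMEs, the mimic selector has excess risk $O(LB\,J^{-1/2})$. If $\chi$ is linear on $[-B,B]$, its excess risk is $O(LB\,M^{-1/2})$. For the exponential loss, it is at most $Ke^{-c\sqrt{J\log J}}$, where $c,K>0$ depend only on $B$.*

**Theorem 2.** *Fix $A\ge0$ and $B\ge2$. There are $c,K>0$ such that, for all $M\ge2$ and $d\ge1$,*

$$\mathcal E_{\rm hinge}(M,d)\ge cJ^{-1/2},\qquad\mathcal E_{\rm ramp}(M,d)\ge cJ^{-1/2},\qquad\mathcal E_{\exp}(M,d)\ge e^{-K\sqrt{J\log J}}.$$

*One uploaded job suffices. For the ramp and exponential losses, the bounds also hold for rules with arbitrary measurable scores.*

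Together, these theorems give Table 1.

**Remark 1 (finite samples).** With $N$ samples per developer and $N_t$ user samples, the standard Rademacher bound (Bartlett and Mendelson 2002) adds $O(LB(N^{-1/2}+(C+1)N_t^{-1/2}))$ to Theorem 1 in expectation.

The reduced set used for Theorem 2 satisfies the accuracy inequality strictly. It therefore remains $A$-accurate for the empirical measure with probability tending to one as $N\to\infty$. Consequently, the bound of Zhang et al. cannot hold for the exponential loss over all $A$-accurate RKMEs, even when $d=1$. Their bound is unaffected for the losses with $\chi(z)=-z$ that their algorithm uses.

### 5.2 A Dichotomy for Exact Reduced Sets

A convex loss is classification-calibrated exactly when it is differentiable at zero with $\psi'(0)<0$ (Bartlett, Jordan, and McAuliffe 2006).

**Theorem 3.** *Let $B>0$, and let $\psi:\mathbb R\to\mathbb R$ be convex and calibrated. Suppose $\chi$ is not linear on $[-B,B]$. There are $c,K>0$, depending only on $\psi$ and $B$, such that for all $M\ge1$ and $d\ge KM^2$ there are two instances with $C=1$ satisfying the following.*

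1. *They have the same $Q$ and the same proportions.*
2. *Problem (2) has a unique global minimizer in each, up to the order of its points, and the two minimizers coincide.*
3. *Given this minimizer, every rule with scores in $\mathcal G$ has expected excess risk at least $c$ on one instance.*

The linear case of Theorem 1 is the other side of the dichotomy.

**Remark 2 (other specifications).** The obstruction comes from the specification. Uploading $M$ independent raw samples gives expected excess risk $O(LB\,M^{-1/2})$ for every Lipschitz loss, by the same Rademacher bound, but exposes data.

For the exponential loss, one can instead build the RKME and mimic data with the kernel $e^k=\sum_pk^p/p!$. The function $\chi(g)=-2\sinh g$ has norm at most $2e^{B^2/2}$ in that RKHS, which restores the $O(M^{-1/2})$ bound.

## 6 Related Work and Discussion

We discuss earlier results first, and then the techniques we borrow.

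**Related Topics.** A linear odd part makes positive-unlabeled risks convex (du Plessis, Niu, and Sugiyama 2015). Patrini et al. (2016) show that it also makes the kernel mean operator sufficient for the labels. This underlies the known linear case of Theorem 1. The converse is a quantitative question here, because the full Gaussian embedding determines the distribution and thus suffices for every loss. The analysis of Wu et al. (2020) avoids the question by assuming that the loss, composed with the predictor, lies in $\mathcal H$.

Vayer and Gribonval (2023) show that embedding distances cannot in general give Hölder control of Wasserstein distances. Yan and Zhang (2022) show that high-dimensional kernel tests detect only low-order moments. Phillips and Tai (2018) prove lower bounds on the error of kernel coresets. These results concern distances, tests and approximation. Ours bound the excess risk of every rule that has both the reduced set and the unlabeled distribution, with matching rates jointly in $M$ and $d$.

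**Related Techniques.** Expanding a nonlinear function of a kernel score into powers follows Shalev-Shwartz, Shamir, and Sridharan (2011). Moment matching is a standard lower-bound method (Lepski, Nemirovski, and Spokoiny 1999), and our hinge perturbation resembles the dual polynomial of Špalek (2008). Complex interpolation and Laguerre perturbations have been used for moduli of continuity in mixture problems (Polyanskiy and Wu 2019). Here we interpolate in the kernel bandwidth, which produces the logarithmic dependence on $d$.

## 7 Conclusion

For near-optimal Gaussian RKMEs, we determined the minimax excess surrogate risk of job selection under the hinge, ramp and exponential losses. Among convex calibrated losses, only those with a linear odd part admit a vanishing dimension-free guarantee, even with exact reduced sets. These are worst-case results, and the hard instances use overlapping jobs with widely spread supports. Whether the rates of Theorem 2 persist for exact minimizers in low dimension remains open.

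## Appendix A: Proofs for Section 4

### A.1 Proof of Proposition 1

Let $\nu=P-P'$. For $\operatorname{Re}\tau>0$, define

$$G(\tau)=\iint e^{-|x-y|^2/(2\tau)}\,d\nu(x)\,d\nu(y)=\Big(\frac\tau{2\pi}\Big)^{d/2}\int e^{-\tau|\xi|^2/2}|\widehat\nu(\xi)|^2\,d\xi.$$

The first expression shows that $G$ is analytic and $|G|\le4$. The second gives

$$|G(\tau)|\le|\tau|^{d/2}G(1)\le|\tau|^{d/2}e^{-2\ell}\qquad\text{when }\operatorname{Re}\tau\ge1.$$

Put $\rho=1/(2+3d/\ell)$ and $\tau_0=(1+\rho)/(1-\rho)$. Since $\rho\le1/2$, we have $\tau_0\le\min\{3,e^{3\rho}\}$.

Parametrize the half-plane by $\tau=\tau_0(1+\zeta)/(1-\zeta)$ with $|\zeta|<1$. On the disk $|\zeta|\le\rho$, we have $\operatorname{Re}\tau\ge1$ and $|\tau|\le\tau_0^2$. On this disk, therefore, $|G|\le e^{3\rho d-2\ell}\le e^{-\ell}$.

Hadamard's three-circles theorem says that the logarithm of the maximum modulus is convex in $\log|\zeta|$. Hence

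$$|G|\le4\exp\Big(-\ell\,\frac{\log(1/|\zeta|)}{\log(1/\rho)}\Big)\qquad(\rho\le|\zeta|<1).$$

At $\tau=1/p$ we have $|\zeta|=(p\tau_0-1)/(p\tau_0+1)\ge\rho$ and $\log(1/|\zeta|)\ge2/(p\tau_0)\ge2/(3p)$. Finally,

$$\Big|\int g^p\,d\nu\Big|=\Big|\Big\langle g^{\otimes p},\int\phi^{\otimes p}\,d\nu\Big\rangle\Big|\le\sqrt{G(1/p)}.\qquad\square$$

### A.2 Proof of Proposition 2

**(a)** Define the instances by $w_1P_\pm=(S\pm\nu)/Z$ and $w_{\mathsf u}U_\pm=(V\mp\nu)/Z$. They share $Q$ and the proportions. Their risks are

$$R_\pm(g_1,g_{\mathsf u})=\big(F_\pm(g_1)+F_\pm(-g_{\mathsf u})\big)/Z.$$

The rule's output has the same law in both instances, so its average risk is at least $2\inf F_0/Z$. The comparators $(g_\pm,-g_\pm)$ have average risk $(F_+(g_+)+F_-(g_-))/Z$. Subtracting proves the claim.

**(b)** For every $g$, the value $F_0(g)$ increases by at least $2\psi(0)D(\mathbb R^d)$. Since $g_\pm$ vanish at infinity, each $F_\pm(g_\pm)$ increases by $2\psi(0)D(\mathbb R^d)+o(1)$.

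**(c)** Let $D_1$ be uniform on $M+1$ widely separated points. Let $D_2$ be uniform on a large ball, so that $\|\mu_{D_2}\|$ is as small as desired. Place both far from the origin and apply (b) with

$$D=D_1+|\nu(\mathbb R^d)|D_2,\qquad\nu'=-\nu(\mathbb R^d)D_2.$$

We keep the names $S,V,\nu$ for the new measures. Now $\nu(\mathbb R^d)=0$, the total mass of $S+V$ is at most $2Z+2$, the gap is at least $\Gamma/2$, and $\|\mu_\nu\|\le\delta:=2M^{-A-6}$.

We next bound the optimum of (2) from below. Let $\varphi$ be the feature map of the Gaussian kernel $\sqrt k$. The map

$$\mu_\sigma\mapsto\Sigma_\sigma=\int\varphi\otimes\varphi\,d\sigma$$

is an isometry into the Hilbert–Schmidt operators. It sends an $M$-point reduced set to an operator of rank at most $M$.

We have $\Sigma_{S\pm\nu}\succeq\Sigma_{D_1}$. For sufficiently separated points, $\Sigma_{D_1}$ has $M+1$ eigenvalues that are at least $1/(2M+2)$. The distance of a positive operator from the rank-$M$ operators is at least its $(M+1)$-st eigenvalue. Hence $\operatorname{opt}_M(S\pm\nu)\ge1/(3M)$.

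Choose a reduced set whose error for $S$ is at most $\operatorname{opt}_M(S)+\delta$. Its error for $S\pm\nu$ is at most

$$\operatorname{opt}_M(S\pm\nu)+3\delta<(1+M^{-A})\operatorname{opt}_M(S\pm\nu).$$

After division by $S(\mathbb R^d)$, it is $A$-accurate for both $P_+$ and $P_-$. Apply (a). $\square$

### A.3 Proof of Proposition 3

For $r\in\mathbb R$, let $\sigma_r$ be the law of $r\xi$, where $\xi$ is uniform on the unit sphere. In rising factorials, $\mathbb E\,\xi_1^{2j}=(1/2)_j/(d/2)_j$. Expanding $e^{-(r^2+r'^2)/2}\,\mathbb E\,e^{rr'\xi_1}$ gives

$$\langle\mu_{\sigma_r},\mu_{\sigma_{r'}}\rangle=\sum_{j\ge0}\lambda_j\,\pi_j(r^2/2)\,\pi_j(r'^2/2),\qquad\lambda_j=\prod_{i=1}^j\frac{2i}{d+2i-2}. \tag{6}$$

Thus $\|\mu_\nu\|^2=\sum_j\lambda_jm_j(\nu)^2$.

Every factor in $\lambda_j$ is at most 2, and those with $i\le n$ are at most $4n/(d+n)$. For $j\ge n$, this gives $\lambda_j\le8^j(2+2d/n)^{-n}$. Therefore

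$$\|\mu_\nu\|^2\le9K^2(2+2d/n)^{-n}.$$

Let $y=d/\log M$ and $K_0\ge1$. The function $n\log(2+2d/n)$ increases with $n$, and $n\ge K_0\log M/\log(2+y)$. Hence

$$n\log(2+2d/n)\ge K_0\log M\,\frac{\log(2+y/K_0)}{\log(2+y)}\ge\frac{K_0\log M}{1+\log_2K_0}.$$

Since $M\ge2$, a sufficiently large $K_0$ proves the claim. $\square$

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 1

Let $\nu_i=\widetilde P_i-P_i$. By (4), the excess risk is at most

$$4\max_i\sup_{g\in\mathcal G}\Big|\int\chi(g)\,d\nu_i\Big|.$$

For linear $\chi$, the claim follows from (3).

If $M\ge8^4$, then (3) allows Proposition 1 with $\ell=\frac14\log M$. For smaller $M$, the quantity $J$ is bounded. In both cases there is an absolute $c>0$ such that

$$\Big|\int(g/B)^p\,d\nu_i\Big|=O(e^{-cJ/p})\qquad(g\in\mathcal G,\ p\ge1). \tag{7}$$

**Lipschitz losses.** The function $\chi(B\,\cdot)$ is $2LB$-Lipschitz on $[-1,1]$ and vanishes at zero. Jackson's theorem gives a polynomial of degree $p$ that approximates it uniformly within $O(LB/p)$.

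This polynomial is bounded by $O(LB)$, and so are its Chebyshev coefficients. The absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. The constant term integrates to zero against $\nu_i$. By (7),

$$\Big|\int\chi(g)\,d\nu_i\Big|=O(LB)\big(1/p+3^pe^{-cJ/p}\big).$$

Taking $p=\lfloor\sqrt{cJ/3}\rfloor$ gives the claim. If this integer is zero, use the trivial bound $4LB$.

**Exponential loss.** Here $\chi(z)=-2\sinh z$. By (7), the integral is $O\big(\sum_{p\ge1}B^pe^{-cJ/p}/p!\big)$.

Split the sum at $p_0=\sqrt{J/\log J}$. The terms with $p\le p_0$ total at most $e^Be^{-c\sqrt{J\log J}}$. The remaining terms total at most $\sum_{p>p_0}(eB/p)^p$, which is $e^{-\Omega(\sqrt{J\log J})}$ once $J$ exceeds a constant depending on $B$. $\square$

### B.2 Proof of Theorem 2 for the Hinge and Ramp Losses

Take $n=\lceil K_0J\rceil\ge25$, with $K_0$ sufficiently large in terms of $A$ and $B$. Put $h=1/(4\sqrt n)$.

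**Step 1: the perturbation.** For a constant $a\in(0,1/8]$ chosen below, let

$$\omega(t)=(t^2-a^2)(t^2-\tfrac1{16})(t^2-\tfrac14)\prod_{i=1}^n(1-t^2/i^2).$$

Sums over $t$ run over its $2n+6$ roots. Define

$$r_t=1+ht,\qquad c_t=\frac{e^{(r_t^2-1)/2}}{\omega'(t)},\qquad\nu=\sum_tc_t\sigma_{r_t}.$$

At an integer root $t=\pm i$, the derivative of the last product in $\omega$ has absolute value

$$\frac{(n+i)!\,(n-i)!}{i\,(n!)^2}\ge\frac{(1+i/n)^i}i\ge\frac{e^{8h^2i^2}}i.$$

Since $(r_t^2-1)/2=ht+h^2t^2/2$, it follows that $|c_t|=O(|t|^{-5})$ at integer roots, uniformly in $a$ and $n$.

On $[-\frac12,\frac12]$, that product lies in $[2/\pi,1]$, by the product formula for the sine. Hence $|c_{\pm1/4}|$ and $|c_{\pm1/2}|$ are $O(1)$, while $|c_{\pm a}|=\Theta(1/a)$, all uniformly. Fix $a$ to be a sufficiently small absolute constant. Then

$$\Big|\sum_{t<0}c_t\Big|\ge1,\qquad\sum_t|c_t|(1+t^2)=O(1). \tag{8}$$

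Lagrange interpolation gives $\sum_tq(t)/\omega'(t)=0$ for every polynomial $q$ of degree at most $2n+4$. Thus

$$m_j(\nu)=\frac{e^{-1/2}}{j!}\sum_t\frac{(r_t^2/2)^j}{\omega'(t)}=0\qquad(j<n).$$

Also $r_t^2/2\le n/9$. For $j\ge n$, this gives $\pi_j(r_t^2/2)\le(en/(9j))^j\le3^{-j}$. Proposition 3 now yields $\|\mu_\nu\|\le M^{-A-6}$.

**Step 2: the comparators.** For $\theta=\pm a$, let $g_\theta=(1+h\theta)\sqrt e\,\phi(0)$. Its norm is at most 2. On the sphere indexed by $t$, Taylor's theorem gives

$$g_\theta=1+h(\theta-t)+O(h^2(1+t^2)). \tag{9}$$

For $z\ge0$, the hinge loss has $\chi(z)=-2z+(z-1)_+$, and the ramp loss has $\chi(z)=-z+(z-1)_+$. The linear term integrates to zero because $m_0(\nu)=0$. No root lies in $(-a,a)$, so

$$\int\chi(g_\theta)\,d\nu=h\sum_{t<0}c_t(\theta-t)+O(h^2).$$

By (8), we can label the two functions $g_+,g_-$ so that

$$\int\big(\chi(g_-)-\chi(g_+)\big)\,d\nu\ge2ah-O(h^2). \tag{10}$$

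**Step 3: the base measures.** We construct $S,V$ of mass $O(1)$ such that

$$F_0(g_\pm)\le\inf F_0+O(Bh^2). \tag{11}$$

For the ramp loss, take $S=V=\sum_t|c_t|\sigma_{r_t}$. Since $\psi(z)+\psi(-z)=1$, the functional $F_0$ is constant over all measurable scores.

For the hinge loss, take $S=\sum_tS_t\sigma_{r_t}$ and $V=\sum_tV_t\sigma_{r_t}$. Start from $S_t=V_t=|c_t|$. Increase the weights at $t=1,2$ so that

$$\sum_{t>0}S_t\,(1,t)=\sum_tV_t\,(1,t). \tag{12}$$

The vectors $(1,1)$ and $(1,2)$ form a basis, so by (8) increases of size $O(1)$ suffice.

Write $\bar g(r)=\int g\,d\sigma_r$. For the hinge loss,

$$F_0(g)\ge\Lambda(g):=\sum_{t>0}S_t\big(1-\bar g(r_t)\big)+\sum_tV_t\big(1+\bar g(r_t)\big).$$

Second derivatives of $\phi$ in unit directions have norm $\sqrt3$, so $|\bar g''|\le\sqrt3B$ for $g\in\mathcal G$. Expand $\bar g$ around $r=1$. Its affine part cancels by (12), leaving

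$$\Lambda(g)=2\sum_tV_t+O(Bh^2)\qquad\text{uniformly on }\mathcal G.$$

For the comparators, (9) gives

$$F_0(g_\theta)-\Lambda(g_\theta)=\sum_{t>0}S_t\big(\bar g_\theta(r_t)-1\big)_++\sum_{t<0}S_t\big(1-\bar g_\theta(r_t)\big)_+=O(h^2).$$

This proves (11).

By (10) and (11), $\Gamma\ge ah-O(Bh^2)\ge ah/2$ when $K_0$ is large. Since $h=\Theta(J^{-1/2})$, Proposition 2(c) completes the proof. $\square$

### B.3 Proof of Theorem 2 for the Exponential Loss

Again take $n=\lceil K_0J\rceil$. The Laguerre polynomial $\mathcal L_n$ satisfies the classical bound $|\mathcal L_n(x)|\le e^{x/2}$ for $x\ge0$, and the identities

$$\int_0^\infty\mathcal L_n(x)e^{-x}\frac{x^j}{j!}\,dx=(-1)^n\binom jn,\qquad\int_0^\infty\mathcal L_n(x)e^{-tx}\,dx=\frac{(t-1)^n}{t^{n+1}}\quad(t>0).$$

Let $\nu$ be rotation-invariant, with signed density $\mathcal L_n(6s)e^{-5s}$ in the variable $s=|x|^2/2$. Then

$$|\nu|(\mathbb R^d)\le\tfrac12,\qquad m_j(\nu)=(-1)^n\binom jn6^{-j-1}.$$

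Proposition 3 therefore applies with $K=1$.

Put $g_0=\phi(0)=e^{-s}$, $V=|\nu|$ and $dS=e^{2g_0}\,d|\nu|$. The integrand $e^{2g_0-g}+e^g$ of $F_0$ is minimized pointwise at $g=g_0$. Thus $g_0$ minimizes $F_0$ over all measurable scores.

The derivative of $c\mapsto F_\pm(cg_0)$ at $c=1$ is $\mp b$, where

$$b=2\int g_0\cosh g_0\,d\nu=2\sum_{q\text{ even}}\frac1{q!}\,\frac{q^n}{(q+6)^{n+1}}.$$

The integral shows that $b\le2$. All terms of the series are nonnegative. Keeping one even $q\ge2$ of order $\sqrt{n/\log n}$ gives

$$b\ge\frac{2e^{-6n/q}}{(q+6)\,q!}\ge e^{-O(\sqrt{n\log n})}.$$

The second derivatives of $c\mapsto F_\pm(cg_0)$ are bounded by an absolute constant on $[0,2]$. For a small absolute $\kappa>0$, the functions $g_\pm=(1\pm\kappa b)g_0$ therefore lie in $\mathcal G$ and satisfy

$$F_\pm(g_\pm)\le F_\pm(g_0)-\kappa b^2/2.$$

Hence $\Gamma\ge\kappa b^2/2$. Since $Z=O(1)$, Proposition 2(c) gives the claim. $\square$

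### B.4 Proof of Theorem 3

Constants in this proof depend only on $\psi$ and $B$.

**Step 1: a scalar gap.** Since $\chi$ is odd and continuous, there is $c_0\in(0,B)$ such that $\chi$ is not linear on $[0,c_0]$. Call $z\in(0,c_0)$ *regular* if $\psi$ is differentiable at both $z$ and $-z$. All but countably many points are regular.

The function $z\chi'(z)$ is not affine on the regular points. If it were, boundedness of $\chi'$ would force its constant term to vanish, and $\chi$ would be linear. We can therefore choose regular points $z_1,z_2,z_3$ and real numbers $\nu_1,\nu_2,\nu_3$ with

$$\sum_l\nu_l=\sum_l\nu_lz_l=0,\qquad\sum_l\nu_lz_l\chi'(z_l)\ne0.$$

Set $S_l=V_l=|\nu_l|$ for $l\le3$. Add a regular point $z_4$ small enough that $\psi'(\pm z_4)<0$, and set $\nu_4=0$. With $\rho_l=z_l/c_0\in(0,1)$, define

$$f_0(c)=\sum_{l=1}^4\big(S_l\psi(c\rho_l)+V_l\psi(-c\rho_l)\big),\qquad f_\pm(c)=f_0(c)\pm\sum_l\nu_l\chi(c\rho_l).$$

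The weights $S_4$ and $V_4$ affect $f_0'(c_0)$ with opposite signs. Choose them nonnegative so that $f_0'(c_0)=0$. Rescale all $S_l,V_l,\nu_l$ so that $\sum_lS_l\rho_l=1$.

By convexity, $c_0$ minimizes $f_0$. On the other hand, $f_\pm'(c_0)\ne0$. Hence there are $c_\pm\in(-B,B)$ with

$$\gamma:=f_0(c_0)-\tfrac12\big(f_+(c_+)+f_-(c_-)\big)>0.$$

**Step 2: embedding in $\mathbb R^d$.** Write points as $(y,v)\in\mathbb R\times\mathbb R^{d-1}$, with $d\ge3$. Let $\sigma^l$ be uniform on the sphere $\{(0,v):e^{-|v|^2/2}=\rho_l\}$. Put

$$S=\sum_lS_l\sigma^l,\qquad V=\sum_lV_l\sigma^l,\qquad\nu=\sum_l\nu_l\sigma^l.$$

Apply (6) in dimension $d-1$, where $\lambda_j\le2/(d-1)$ for $j\ge1$. It gives $\mu_{\sigma^l}=\rho_l\phi(0)+\eta_l$, with

$$\|\eta_l\|^2\le\frac2{d-1},\qquad|\eta_l(y,v)|\le\frac2{d-1}\big(1-e^{-|v|^2/2}\big).$$

By Jensen's inequality and Lipschitz continuity, $F_0(g)\ge f_0(g(0))-O(d^{-1/2})$ on $\mathcal G$. The comparators $g_\pm=c_\pm\phi(0)$ satisfy $F_\pm(g_\pm)=f_\pm(c_\pm)$. Thus $\Gamma\ge\gamma/2$ when $K$ is large.

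Add to both $S$ and $V$ an atom of mass $1/M$ at each point $(m\Delta,0)$, for $1\le m<M$. By Proposition 2(b), the gap remains at least $\gamma/4$ for large $\Delta$. Now $\mu_{S\pm\nu}=\mu^*+\eta_\pm$, where

$$\mu^*=\phi(0)+\frac1M\sum_{m=1}^{M-1}\phi(m\Delta,0).$$

For $d\ge KM^2$ and large $K$, each residual $\eta=\eta_\pm$ satisfies

$$\|\eta\|\le\frac1{8M},\qquad|\eta(y,v)|\le\frac{1-e^{-|v|^2}}{16M}. \tag{13}$$

**Step 3: $\mu^*$ is the unique minimizer.** Suppose $\mu=\sum_{i=1}^Mb_i\phi(y_i,v_i)$ approximates $\mu^*+\eta$ at least as well as $\mu^*$ does. By (13), $\eta$ vanishes on the axis $v=0$, so $\langle\eta,\mu^*\rangle=0$. Therefore

$$\|\mu-\mu^*\|\le\frac1{4M},\qquad\|\mu-\mu^*\|^2\le2\sum_ib_i\,\eta(y_i,v_i). \tag{14}$$

The feature map is a tensor product over the two coordinates. Write $\phi(v)=e^{-|v|^2/2}\phi(0)+\phi^\perp(v)$, an orthogonal decomposition with $\|\phi^\perp(v)\|^2=1-e^{-|v|^2}$. It gives $\mu=\mu^\parallel+\mu^\perp$, where

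$$\mu^\parallel=\sum_ib_i'\phi(y_i,0),\qquad b_i'=b_ie^{-|v_i|^2/2},\qquad\|\mu-\mu^*\|^2=\|\mu^\parallel-\mu^*\|^2+\|\mu^\perp\|^2.$$

Below, $o(1)$ refers to $\Delta\to\infty$ with $M$ fixed, uniformly over such $\mu$.

We claim that each $m\Delta$, for $0\le m<M$, has some $y_i$ within distance $\Delta/4$. Otherwise, consider

$$q(y)=e^{-(y-m\Delta)^2/2}\prod_i\Big(1-\frac{y-m\Delta}{y_i-m\Delta}\Big).$$

It vanishes at every $y_i$. In the one-dimensional RKHS, $t^je^{-t^2/2}$ has norm $\sqrt{j!}$, so $\|q-\phi(m\Delta)\|=o(1)$. Pairing $q$ with $\mu^*-\mu^\parallel$ then gives $\|\mu^*-\mu^\parallel\|\ge1/M-o(1)$, contradicting (14).

There are only $M$ values $y_i$, so exactly one lies near each $m\Delta$. They are $\Delta/2$-separated, and their Gram matrix is at least $I/2$ for large $\Delta$. In particular, the coefficients $b_i'$ are bounded.

By (14), $\mu^\parallel(m\Delta,0)\ge3/(4M)$. For the index $i$ near $m\Delta$, this value is at most $|b_i'|+o(1)$. Hence $|b_i|\ge|b_i'|\ge1/(2M)$ for every $i$.

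The same Gram bound, applied to $\mu^\perp=\sum_ib_i\,\phi(y_i)\otimes\phi^\perp(v_i)$, gives

$$\|\mu^\perp\|^2\ge\frac12\sum_ib_i^2\big(1-e^{-|v_i|^2}\big)\ge\frac1{4M}\sum_i|b_i|\big(1-e^{-|v_i|^2}\big).$$

Combining this with (13) and (14),

$$\|\mu-\mu^*\|^2\le\frac1{8M}\sum_i|b_i|\big(1-e^{-|v_i|^2}\big)\le\tfrac12\|\mu-\mu^*\|^2.$$

Thus $\mu=\mu^*$. Gaussian features at distinct points are linearly independent, so the reduced set is unique up to order.

Both instances therefore have the exact RKME $\mu^*/S(\mathbb R^d)$. Since $\nu(\mathbb R^d)=0$, $Z=O(1)$ and $\Gamma\ge\gamma/4$, Proposition 2(a) completes the proof. $\square$
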